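# Memory Is the Communication Needed to Find a Statistical Query

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which concept classes can be learned from a stream with little more memory than it takes to name a concept? Steinhardt, Valiant and Wager showed that statistical query classes can, and observed that they are not the only ones. What else can a small memory do? We answer this question for every finite class of distributions, up to polynomial factors in memory and samples. A class is learnable with small memory if and only if a protocol with small *total* communication can propose a useful statistical query with non-negligible probability. No assumption is made on the examples, the noise, or the likelihood ratios. It follows that a streaming learner never needs to store anything but counters and short digests of a few individual examples. The proof also gives a general memory lower bound for learning among outliers, with the optimal exponent in the fraction of inliers.

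## 1 Introduction

A learner with $b$ bits of memory can rewrite its state after each of $m$ examples. Viewed as a communication protocol, it sends $mb$ bits, and its state can depend on every example in a complicated way. How much of this freedom is useful?

Steinhardt et al. [2016] asked when a class $\mathcal F$ can be learned from polynomially many examples with memory close to $\log|\mathcal F|$. They proved that learnability from statistical queries (SQ) is sufficient. They also noted that it is not necessary: a parity on a small known set of coordinates can be learned by storing those coordinates of a few examples. Their paper thus characterizes learning with logarithmic communication per example, but gives only one implication for memory.

Many memory lower bounds have been proved since then, starting with that of Raz [2016]. They give sufficient conditions for hardness, and do not say what an arbitrary learnable class must look like. This paper supplies a general converse.

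### 1.1 Our Contributions

An SQ algorithm chooses each query knowing only the answers to earlier ones. We let it take suggestions, in two steps:

- **Propose.** Parties holding one example each run a short protocol, whose transcript names a statistic. Parties may stay silent at no cost.
- **Check.** The learner makes one statistical query to see whether that statistic distinguishes the data from its current guess. If not, it discards the transcript.

Our main result is that these steps capture all of memory-bounded learning.

**Theorem.** *Let $\log|\mathcal F|\le \mathrm{poly}(n)$. Then $\mathcal F$ is learnable from $\mathrm{poly}(n)$ examples with $\mathrm{poly}(\log|\mathcal F|,\log n)$ bits of memory if and only if every inadequate guess can be refuted in the following sense. A protocol with $\mathrm{poly}(\log|\mathcal F|,\log n)$ bits of total communication proposes, with probability $1/\mathrm{poly}(n)$, a statistic on which the data and the guess differ by $1/\mathrm{poly}(n)$.*

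The formal statement, Theorem 3, covers every memory budget and every loss function. Its main content is that $mb$ bits of communication can be replaced by about $b^3\log|\mathcal F|$ bits, while the sample size stays polynomial.

**A normal form**

The theorem turns any learner into one whose memory holds only counters and messages. Each message is written by a single example and is never modified. For Boolean concepts under a known distribution we can say more.

**Corollary.** *For such classes, at a quasi-polynomial cost in samples, a proposal needs no interaction. It filters and shortens examples by one fixed rule and collects a small batch of the results.*

In this setting, statistical queries and storing shortened examples, the two mechanisms that Steinhardt et al. identified, are therefore the only ones.

**Lower bounds**

When most examples are outliers, a small batch is useless, and the proof gives a simple criterion for hardness.

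**Theorem.** *Suppose that a fraction $\gamma=n^{-\Theta(1)}$ of the examples come from a random unknown distribution and the rest from a known background. Suppose also that any constant number of inliers are statistically indistinguishable from background, up to error $n^{-\omega(1)}$. Then detecting the inliers from $\mathrm{poly}(n)$ examples requires $\gamma^{-1+o(1)}$ bits of memory.*

**Limitations and open problems**

Our equivalence loses a polynomial in the memory. It is informative when storing a training set costs much more than naming a concept, as with sparse concepts, long examples, or heavy noise. It does not separate $n$ bits from $n^2$ bits, so it does not recover Raz's theorem. Can the loss be reduced to a factor of about $\log|\mathcal F|$? Is there an analogue for several passes?

Like the reduction of Steinhardt et al., ours does not bound the computation performed between examples.

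### 1.2 Related Work

The SQ model is due to Kearns [1998]. Feldman [2017] characterized it by the difficulty of separating an unknown distribution from a reference distribution. Our dimension follows his template, but lets a protocol choose the separating statistic. Feldman and Ghazi [2017] studied queries on several examples. They simulate low-communication queries by ordinary ones, at a cost exponential in the communication.

The closest earlier characterization is that of Gonen et al. [2020], for Boolean concepts under a known distribution. Their upper and lower bounds use the SQ dimension under nearby distributions. The bounds match when the domain and class have polynomially related sizes and the target error is small enough.

General lower bounds follow from mixing, spectral, or extractor conditions [Moshkovitz and Moshkovitz, 2017, Raz, 2017, Beame et al., 2018, Garg et al., 2018], and from moment conditions on likelihood ratios [Pensia et al., 2026]. Other lower bounds use communication and information complexity [Shamir, 2014, Garg et al., 2026]. Garg et al. [2021] showed that label noise increases the memory needed for parity, and the optimal dependence was recently obtained in [arXiv:2612.49123]. Our outlier theorem also covers problems in which one inlier reveals many bits about the concept.

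We borrow several ideas:

- The upper bound uses the heavy and light steps of Steinhardt et al.
- Discarding probability mass that grows too large comes from Raz [2017] and Garg et al. [2018]. Our pointwise version is closest to that of Pensia et al.
- Charging individual examples against the memory by the chain rule is standard in information complexity; see Braverman et al. [2020].
- The batch test uses the sets of Yatracos [1985].

In spirit, our normal form resembles the reduction of turnstile algorithms to linear sketches [Li et al., 2014].

### 1.3 Preliminaries

A concept class $\mathcal F$ is a finite set of at least two distributions on a space $\mathcal X$. A *streaming algorithm* with $b$ bits and $m$ examples starts in a fixed state. At step $t$ it draws its state $Z_t\in\{0,1\}^b$ as a randomized function of $t$, $Z_{t-1}$ and a fresh example. Its output is a randomized function of $Z_m$.

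Fix an arbitrary loss $\rho$. The algorithm *$(\varepsilon,\delta)$-learns* $\mathcal F$ if, for every $p\in\mathcal F$, its output $\hat p$ on examples from $p$ satisfies $\rho(p,\hat p)\le\varepsilon$ with probability at least $1-\delta$. We take $0<\delta<1/2$. In informal statements, "learnable" means learnable for every constant $\delta$.

A *statistic* is a function $\psi:\mathcal X\to[0,1]$. Given a reference distribution $q$, we write
$$\Delta_p(\psi)=\mathbb E_p\psi-\mathbb E_q\psi .$$
Total variation distance is denoted by $\mathrm{TV}$, and $\log$ is to base two. Throughout, $\alpha\in(0,1]$ is a constant that trades memory against samples.

## 2 Guided Statistical Queries

We first say how a query is proposed.

**Definition 1.** A *$(c,d)$-protocol* proceeds in rounds. In each round, the transcript so far specifies a *digest*. This is a randomized map from an example to either silence or a message of a specified positive length. On every example, the digest must produce a message with probability at least $1/d$.

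Fresh parties apply the digest to their examples until one speaks. Its message is appended to the transcript, and its identity is not recorded. The final transcript has at most $c$ bits and determines a statistic $\psi$.

The protocol *refutes $q$ on $p$* if $\mathbb P[\Delta_p(\psi)\ge1/d]\ge1/d$ when the examples are drawn from $p$.

A round whose digest ignores the example acts as a public coin toss. Its bits count toward $c$.

**Definition 2.** The *guided dimension* $\mathrm{GD}_c(\mathcal F,\varepsilon,\delta)$ is the least integer $d\ge 1$ with the following property. For every mixture $q$ of members of $\mathcal F$, there are a random hypothesis $h_q$, drawn without examples, and a $(c,d)$-protocol $\Pi_q$ such that each $p\in\mathcal F$ satisfies at least one of:

1. $\mathbb P[\rho(p,h_q)\le\varepsilon]\ge1-\delta$;
2. $\Pi_q$ refutes $q$ on $p$.

Three examples illustrate the definition.

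- A deterministic SQ algorithm needs only $c=O(\log d)$. Answer its queries according to $q$, take its output as $h_q$, and propose one of its queries, or the complement of one, at random.
- A parity on $r$ known coordinates needs $c=O(r^2)$. Collect $O(r)$ shortened examples, solve for the parity, and propose agreement with it as the statistic.
- If the $r$ coordinates form one unknown block out of $T$, the protocol first guesses the block. This costs $O(\log T)$ bits and a factor $T$ in the success probability.

**Theorem 3.** *The following hold for every finite class $\mathcal F$ and every loss.*

*(a) Suppose $\mathcal F$ is $(\varepsilon,\delta)$-learnable with $b$ bits and $m$ examples, and let $N=b+\ln(10m/\delta)$. Then*
$$\mathrm{GD}_c(\mathcal F,\varepsilon,2\delta)\le (Nm/\delta)^{O(1/\alpha)}\quad\text{for some}\quad c=O\!\left(N^{3+2\alpha}\delta^{-2}\log|\mathcal F|\right).$$

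*(b) Suppose $\mathrm{GD}_c(\mathcal F,\varepsilon,\delta)\le d$. Then $\mathcal F$ is $(\varepsilon,2\delta)$-learnable with $\mathrm{poly}(c,d,\log|\mathcal F|,1/\delta)$ examples and*
$$O\!\left(\left(c+\log\frac{d\log|\mathcal F|}{\delta}\right)\log|\mathcal F|\right)\ \text{bits.}$$

For part (b), the learner maintains a set of candidate concepts and uses their average as $q$. A statistic that separates half of the candidates from $q$ can be found without a protocol. If there is no such statistic, then every successful proposal halves the candidate set. Hence only $\log|\mathcal F|$ transcripts are ever kept. Appendix A gives the details. Part (a) is the subject of the next section.

## 3 From Streaming to Communication

Whenever a streaming algorithm behaves differently on $p$ and $q$, a short protocol can find a statistic that separates them.

**Theorem 4.** *Fix a streaming algorithm with $b$ bits and $m$ examples, a distribution $q$, and a number $N\ge b+\ln(10m/\delta)$. There is a $(c,d)$-protocol with*
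$$c=O\!\left(N^{3+2\alpha}\delta^{-2}\log|\mathcal F|\right),\qquad d=(Nm/\delta)^{O(1/\alpha)},$$
*that refutes $q$ on every $p\in\mathcal F$ for which the laws of $Z_m$ under $p$ and $q$ are at total variation distance at least $\delta$.*

Theorem 3(a) follows at once. Let $h_q$ be the learner's output on simulated examples from $q$. If the two laws of $Z_m$ are within $\delta$, then $h_q$ is accurate for $p$ with probability at least $1-2\delta$. Otherwise Theorem 4 applies.

**Proof Sketch for Theorem 4**

Run the algorithm on $q$. Call an example a *jump* toward a later state if it multiplies the probability of reaching that state by more than eight. A state contains about $N$ bits, so it is reached by at most $N$ jumps on average, however long the stream is.

Now change $q$ to $p$. The effect of the examples that are not jumps is measured by bounded statistics. If this effect is noticeable, we have a query to propose. The effect of the jumps is measured by a digest, in which a party announces a state toward which its example jumps. If the law of this message changes by $1/\mathrm{poly}(N)$, a small batch of messages identifies a query. Call a state *revealing* if either case holds.

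The difficulty is to reach a revealing state without running the algorithm. We expand the state distribution under $p$ as a sum over chains of jumps. Until a revealing state is met, each additional jump shrinks the total weight of the chains by a factor of at least $N^{\alpha}$. Thus only chains of length $O(1+\log m/(\alpha\log N))$ matter.

A protocol can follow a chain with one message per jump, losing a factor $O(N)$ in probability each time. Because the chains are short, the total loss is polynomial in $Nm$. The full proof is in Appendix B.

**Boolean concepts**

Call a protocol *simultaneous* if all rounds that look at examples use the same digest, chosen beforehand by coin tosses. When the marginal distribution is known, the chain of jumps can be guessed.

**Corollary 5.** *Suppose $\mathcal X=\mathcal X_0\times\{0,1\}$ and all members of $\mathcal F$ have the same marginal on $\mathcal X_0$. Then Theorem 3(a) holds with simultaneous protocols after multiplying its bound on the dimension by $m^{O(\log m)}$.*

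*If, under every member of $\mathcal F$, both labels always have conditional probability at least a constant $\kappa>0$, a factor $m^{O(1)}$ suffices.*

## 4 Application: Learning Among Outliers

Let $q$ be a known background distribution and let $p$ be drawn from a prior $\pi$. A stream with inlier fraction $\gamma$ consists of independent examples from
$$p^\gamma=(1-\gamma)q+\gamma p .$$
An algorithm *detects the inliers* if it accepts such a stream with probability at least $3/4$, averaged over $p$, and accepts a stream from $q$ with probability at most $1/4$.

**Theorem 6.** *Suppose an algorithm with $b$ bits and $m$ examples detects the inliers, and*
$$\gamma\,(b+\ln(40m))^{1+\alpha}\le 1/4000 .$$
*Then, for some $k\le 3+\frac{2\log m}{\alpha\log(1/\gamma)}$,*
$$\mathrm{TV}\!\left(\mathbb E_{p\sim\pi}\,p^{\otimes k},\,q^{\otimes k}\right)\ge m^{-O(k)} .$$
*The implied constant depends only on $\alpha$.*

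When $m\le\mathrm{poly}(1/\gamma)$, the number $k$ is constant. A learner with memory polynomially below $1/\gamma$ then succeeds only if it could have guessed a constant number of inliers and tested them.

For example, let $n$ be even and let $q$ be uniform on $\mathbb F_2^n$. Let $p$ be uniform on a uniformly random subspace of dimension $n/2$.

**Corollary 7.** *Let $\gamma=n^{-a}$ for a constant $a>0$. Detecting the hidden subspace from $\mathrm{poly}(n)$ examples requires $n^{a-o(1)}$ bits of memory, and $O(n^{a+2})$ bits suffice.*

Since $a$ can be arbitrarily large, the exponent of $1/\gamma$ in the general lower bound cannot be improved.

**Discussion: bounded independence plus noise**

Theorem 6 resembles the result that bounded independence plus noise fools read-once branching programs [Forbes and Kelley, 2018]. In their bound for general widths, the required independence grows linearly with the memory. Here a constant amount of approximate independence defeats polynomial memory. The gain comes from the examples being independent and identically distributed once $p$ is fixed, which lets a single bias be tested again on fresh examples.

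## References

An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

P. Beame, S. Oveis Gharan, and X. Yang. Time-space tradeoffs for learning finite functions from random evaluations, with applications to polynomials. In *COLT*, 2018.

M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

V. Feldman and B. Ghazi. On the power of learning from $k$-wise queries. In *ITCS*, 2017.

M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. In *FOCS*, 2018.

S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. In *STOC*, 2018.

S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. In *RANDOM*, 2021.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

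A. Gonen, S. Lovett, and M. Moshkovitz. Towards a combinatorial characterization of bounded memory learning. In *NeurIPS*, 2020.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Y. Li, H. Nguyen, and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

D. Moshkovitz and M. Moshkovitz. Mixing implies lower bounds for space bounded learning. In *COLT*, 2017.

A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591, 2026.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

R. Raz. A time-space lower bound for a large class of learning problems. In *FOCS*, 2017.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

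J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016. Also ECCC TR15-126.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.

## A Proofs for Section 2

### A.1 Proof of Theorem 3(b)

Let $p$ be the true distribution and put $\theta=1/d$. The learner maintains a set $V\subseteq\mathcal F$, initially $\mathcal F$, and lets $q$ be the uniform mixture over $V$. For a statistic $\psi$, define
$$V_\psi=\{p'\in V:\Delta_{p'}(\psi)\ge\theta/2\}.$$
Call $\psi$ *popular* if $|V_\psi|\ge|V|/2$. For each $V$ that has a popular statistic, fix one in advance.

Put $T=\lceil 1+\log|\mathcal F|+4d\ln|\mathcal F|\rceil$ and $r=\lceil d\ln(3T/\delta)\rceil$. Assume for now that every estimate below has error less than $\theta/4$. Each step of the learner is of one of two kinds.

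**If a popular statistic $\psi$ exists,** estimate $\Delta_p(\psi)$.

- If the estimate is at least $\theta/4$, then $\Delta_p(\psi)>0$. Keep only the $p'\in V$ with $\Delta_{p'}(\psi)>0$, and call the step *heavy*.
- Otherwise $\Delta_p(\psi)<\theta/2$. Replace $V$ by $V\setminus V_\psi$, and call the step *light*.

**If no popular statistic exists,** run $\Pi_q$ up to $r$ times, estimating $\Delta_p(\psi)$ for each proposal $\psi$.

- As soon as an estimate is at least $3\theta/4$, we have $p\in V_\psi$. Replace $V$ by $V_\psi$, and call the step *light*.
- If no run succeeds, stop and output $h_q$.

The true distribution stays in $V$, and each light step at least halves $V$. In a heavy step, the numbers $\Delta_{p'}(\psi)$ sum to zero over $V$ and are at least $-1$. Their positive parts sum to at least $\theta|V|/4$, so at least $\theta|V|/4$ of them are negative. Those candidates are removed. There are therefore at most $T$ steps, of which at most $\log|\mathcal F|$ are light. If an inaccurate estimate ever empties $V$, the learner stops.

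**Memory.** The learner stores the current step number, the numbers of the light steps, and the transcripts of the successful proposals. Replaying the steps from this record determines $V$. It also needs one current transcript and a constant number of counters.

To estimate $\mathbb E_p\psi$, it counts the successes of coins of bias $\psi(x)$ over $O(d^2\log(Tr/\delta))$ fresh examples. Every counter and step number has $O(\log(d\log|\mathcal F|/\delta))$ bits. This gives the stated memory bound.

**Error and samples.** By Hoeffding's inequality, all estimates are accurate except with probability $\delta/3$. Whenever $\Pi_q$ refutes $q$ on $p$, the probability that none of $r$ proposals has $\Delta_p(\psi)\ge\theta$ is at most $(1-1/d)^r\le\delta/(3T)$.

A run of $\Pi_q$ uses at most $cd$ examples in expectation. By Markov's inequality, a stream of the stated polynomial length is long enough except with probability $\delta/3$.

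Outside these events, the learner stops at a $q$ satisfying condition 1 of Definition 2. Its total failure probability is at most $2\delta$. □

## B Proofs for Section 3

Sections B.1–B.4 prove Theorem 4.

### B.1 Jumps

Modify the algorithm so that at each step, with probability $\delta/(10m)$, the new state is replaced by a uniformly random one. This changes the law of $Z_m$ by at most $\delta/10$ under any input distribution. For the distributions $p$ that we must handle, the two final laws remain at distance at least $0.8\delta$.

A *node* is a pair consisting of a time and a state. The nodes form layers $0,\dots,m$, and layer $0$ contains only the start node. Write $u\prec w$ if $u$ lies in an earlier layer than $w$. Let $P_p(w)$ and $P_q(w)$ be the probabilities of visiting $w$ under $p$ and $q$.

Let $G(w\mid u)$ be the probability that a run started at $u$, with examples from $q$, visits $w$. In particular, $G(u\mid u)=1$. For $u\prec w$, let $G(w\mid u,x)$ be the same probability when the first example is fixed to be $x$. The modification ensures that
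$$G(w\mid u)\ge 2^{-b}\delta/(10m)\ge e^{-N}\qquad(u\prec w).\tag{1}$$

Split $G(w\mid u,x)=G^+(w\mid u,x)+G^-(w\mid u,x)$, where
$$G^+(w\mid u,x)=G(w\mid u,x)\cdot\mathbb I\big[G(w\mid u,x)>8\,G(w\mid u)\big].$$
For any distribution $p$, put $J_p(u,w)=\mathbb E_{x\sim p}G^+(w\mid u,x)$. We set $G^\pm$ and $J_p$ to zero unless $u\prec w$.

**Lemma 8.** *For all nodes $u,w$,*
$$\sum_v G(v\mid u)\,J_q(v,w)\le N\,G(w\mid u).$$

*Proof.* The left side is zero unless $u\prec w$. In that case, condition the run from $u$ on visiting $w$. The relative entropy of the conditioned run from the original one is $\ln(1/G(w\mid u))$, which is at most $N$ by (1).

The conditioned run visits a node $v\prec w$ with probability $G(v\mid u)G(w\mid v)/G(w\mid u)$. Given the history up to $v$, its next example has density $f(x)=G(w\mid v,x)/G(w\mid v)$ with respect to $q$.

The expression $f\ln f-f+1$ is nonnegative, and is at least $f$ when $f>8$. The relative entropy of this example is therefore
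$$\mathbb E_q[f\ln f-f+1]\ge \mathbb E_q\big[f\,\mathbb I[f>8]\big]=\frac{J_q(v,w)}{G(w\mid v)} .$$
Apply the chain rule and drop the nonnegative terms for the state updates. This gives $\sum_vG(v\mid u)J_q(v,w)/G(w\mid u)\le N$. □

### B.2 Digests

Define weights on the nodes, working backward from the last layer:
$$\beta(u)=\mathbb I[u\text{ is in layer }m]+\frac1m+\frac1{2N}\sum_wJ_q(u,w)\beta(w).\tag{2}$$

**Lemma 9.** *Every node satisfies $1/m\le\beta(u)\le6$, and $\sum_uP_q(u)\beta(u)\le6$.*

*Proof.* Let $B(u)=\sum_vG(v\mid u)\beta(v)$. By (2) and Lemma 8,
$$B(u)\le1+\frac{m+1}{m}+\frac1{2N}\sum_w N\,G(w\mid u)\beta(w)\le3+\frac{B(u)}2 .$$
Thus $\beta(u)\le B(u)\le6$. The last claim is this bound on $B$ at the start node. □

The digest $Q_u$ at a node $u$ announces a later node $w$, or a dummy symbol $*$, with probabilities
$$Q_u(w\mid x)=\frac{G^+(w\mid u,x)\,\beta(w)}{24Nm},\qquad Q_u(*\mid x)=\lambda_u:=\frac{\beta(u)}{12m}.$$
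Otherwise it is silent. There are at most $m$ later layers, so the probabilities of announcing nodes sum to at most $1/(4N)$. Also $1/(12m^2)\le\lambda_u\le1/2$. Hence $Q_u$ is a valid digest whenever $d\ge12m^2$.

Let $s_u(x)$ be the probability that $Q_u$ speaks on $x$. Suppressing $u$ from the notation, define
$$a_p(*)=1,\qquad a_p(w)=\frac{\mathbb E_pQ_u(w\mid x)}{\lambda_u}=\frac{J_p(u,w)\beta(w)}{2N\beta(u)} .\tag{3}$$
On examples from $p$, the first message has law $R_p=a_p/\|a_p\|_1$. By (2), $\sum_{w\ne *}a_q(w)\le1$, so $\|a_q\|_1\le2$.

### B.3 Revealing nodes

Set
$$\sigma=\frac{\delta}{120N^\alpha},\qquad \tau=\frac{\delta}{120m}.$$
Let $D$ be the least positive integer with $(120N^\alpha)^{D-1}\ge m$. Then $D=O(N)$, and
$$m\sigma^{D}\le\sigma,\qquad (12N)^{D-1}\le(120N^\alpha)^{(D-1)/\alpha}\le(120Nm)^{1/\alpha}.\tag{4}$$

Fix a distribution $p$ for which the final laws are at distance at least $0.8\delta$. The following objects depend on $p$ and are used only in the analysis. Put
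$$A(u,w)=|J_p(u,w)-J_q(u,w)|,\qquad S(u,w)=\big|\mathbb E_pG^-(w\mid u,x)-\mathbb E_qG^-(w\mid u,x)\big| .$$
A node $u$ is *revealing* if at least one of the following holds:
$$\text{(R1)}\quad\sum_wA(u,w)\beta(w)>\sigma\beta(u),\qquad\qquad\text{(R2)}\quad\sum_wS(u,w)>\tau .$$
Otherwise it is *ordinary*. By (3), condition (R1) says that $\|a_p-a_q\|_1>\sigma/(2N)$.

Define the weight of chains of $i$ jumps by
$$M_0=P_q,\qquad M_{i+1}(w)=\sum_{u\text{ ordinary}}M_i(u)A(u,w),$$
and let $M=M_0+\dots+M_{D-1}$.

**Lemma 10.** $\displaystyle\sum_{u\text{ revealing}}M(u)\ge\delta/2$.

*Proof.* Since (R1) fails at ordinary nodes, Lemma 9 and induction give
$$\sum_wM_i(w)\beta(w)\le6\sigma^i .\tag{5}$$
As $\beta\ge1/m$, the total mass of $M_D$ is at most $6m\sigma^D$, and that of $M$ is at most $12m$.

Run the algorithm on $p$, discarding probability mass as follows. Let $\tilde\mu(u)$ be the surviving mass that arrives at $u$. Retain
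$$\mu(u)=\begin{cases}\min\{\tilde\mu(u),M(u)\}&u\text{ ordinary},\\0&u\text{ revealing},\end{cases}$$
and propagate only the retained mass to the next layer.

Fix a node $w$ in layer $t$. For $j\le t$, let $\Phi_j=\sum_{u\in\text{layer }j}\tilde\mu(u)G(w\mid u)$. Then $\Phi_0=P_q(w)$ and $\Phi_t=\tilde\mu(w)$. For $j<t$,
$$\Phi_{j+1}=\sum_{u\in\text{layer }j}\mu(u)\,\mathbb E_pG(w\mid u,x)\le\Phi_j+\sum_{u\in\text{layer }j}\mu(u)\big(A(u,w)+S(u,w)\big).$$
The inequality uses $\mathbb E_qG(w\mid u,x)=G(w\mid u)$ and $\mu\le\tilde\mu$.

Sum over $j$. Since $\mu\le M$ and $\mu$ vanishes at revealing nodes, the definition of the $M_i$ gives
$$\tilde\mu(w)\le M(w)+M_D(w)+\sum_{u\text{ ordinary}}M(u)S(u,w).$$
At an ordinary node, the discarded mass is at most the last two terms. At a revealing node, it is at most all three. Since (R2) fails at ordinary nodes, the total discarded mass $K$ satisfies
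$$K\le6m\sigma^D+12m\tau+\sum_{u\text{ revealing}}M(u).$$

On the last layer we have $\mu\le P_p$, and $P_p-\mu$ has total mass $K$. Also
$$P_p-P_q\le(P_p-\mu)+(M-M_0),$$
and both terms on the right are nonnegative. Since $\beta\ge1$ on this layer, (5) bounds the mass of $M-M_0$ there by $12\sigma$. Therefore
$$0.8\delta\le K+12\sigma\le18\sigma+12m\tau+\sum_{u\text{ revealing}}M(u),$$
where we used (4). Finally, $18\sigma+12m\tau\le\delta/4$. □

### B.4 The protocol

The protocol takes a short walk on the nodes and then applies one of two tests.

**The walk.** Choose $i$ uniformly from $\{0,\dots,D-1\}$. Choose a uniformly random layer, and draw a node in it according to $P_q$. Then take $i$ steps.

At a node $u$, toss a fair coin. On heads, obtain one message from the parties using $Q_u$. On tails, draw a message from $R_q$ without using examples. Move to the announced node, or stay at $u$ if the message is $*$.

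If $u$ is ordinary, then $\|a_p\|_1\le3$. The probability of moving to $w$ is therefore at least
$$\frac{a_p(w)+a_q(w)}6\ge\frac{A(u,w)\,\beta(w)}{12N\,\beta(u)} .\tag{6}$$

Let $W_i$ be the law of the node after $i$ steps. Initially, $W_0=P_q/(m+1)\ge M_0\beta/(12m)$. By (6) and induction,
$$W_i(w)\ge\frac{M_i(w)\beta(w)}{12m(12N)^i}\ge\frac{M_i(w)}{12m^2(12N)^i}.$$
By Lemma 10 and (4), the walk ends at a revealing node with probability at least
$$\frac{\delta}{24m^2D\,(120Nm)^{1/\alpha}} .\tag{7}$$

At the final node $u$, choose one of the following tests by a fair coin.

**The batch test.** Put $\eta=\sigma/(24N)$. Collect $\lceil8\eta^{-2}\ln(4|\mathcal F|)\rceil$ messages using $Q_u$. For each $p'\in\mathcal F$, let $Y_{p'}$ be the set of messages that are more likely under $R_{p'}$ than under $R_q$. Among these sets, choose the set $Y$ whose empirical frequency exceeds $R_q(Y)$ by the most. Propose
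$$\psi(x)=\tfrac12\big(1+Q_u(Y\mid x)-R_q(Y)\,s_u(x)\big)\in[0,1].$$

Suppose (R1) holds. We claim that $\mathrm{TV}(R_p,R_q)\ge\eta$. Write $z_p=\|a_p\|_1$ and $z_q=\|a_q\|_1\le2$. If the claim failed, comparing the probabilities of $*$ would give $|1/z_p-1/z_q|<\eta\le1/4$. Then $z_p\le4$ and $|z_p-z_q|\le8\eta$, so
$$\|a_p-a_q\|_1\le|z_p-z_q|+z_q\|R_p-R_q\|_1\le12\eta=\frac\sigma{2N}.$$
This contradicts (R1).

By Hoeffding's inequality, with probability at least $1/2$ all $|\mathcal F|$ empirical frequencies are accurate to within $\eta/4$. Since $Y_p$ is a candidate, the chosen set then has $R_p(Y)-R_q(Y)\ge\eta/2$. As $\mathbb E_q\psi=1/2$,
$$\Delta_p(\psi)=\tfrac12\,\mathbb E_p[s_u]\,\big(R_p(Y)-R_q(Y)\big)\ge\frac{\eta}{48m^2}.$$

**The direct test.** If $u$ is in the last layer, propose a constant. Otherwise choose a later layer uniformly, and draw a node $w$ in it according to $G(\cdot\mid u)$. Let
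$$\psi_w(x)=\frac{G^-(w\mid u,x)}{8\,G(w\mid u)}\in[0,1].$$
Propose $\psi_w$ or $1-\psi_w$, with equal probability.

Suppose (R2) holds. Then
$$\mathbb E_w|\Delta_p(\psi_w)|\ge\frac1{8m}\sum_wS(u,w)>\frac{\tau}{8m}.$$
Since $|\Delta_p(\psi_w)|\le1$, the proposal has $\Delta_p\ge\tau/(16m)$ with probability at least $\tau/(32m)$.

**Parameters.** The protocol depends on the algorithm, on $q$ and on $\mathcal F$, but not on $p$. Combining (7) with the two tests, both its success probability and its gap are at least $(Nm/\delta)^{-O(1/\alpha)}$.

Each message has $O(N)$ bits, and there are $O(D+\eta^{-2}\log|\mathcal F|)$ rounds. The total communication is $O(N^{3+2\alpha}\delta^{-2}\log|\mathcal F|)$. This proves Theorem 4. □

### B.5 Proof of Corollary 5

It suffices to carry out the walk without examples, since the batch test uses a single digest and the direct test uses none.

Let $p_0$ have the common marginal and an independent uniform label. Then $p\le2p_0$ for all $p\in\mathcal F$. On heads, draw a simulated example from $p_0$ and apply $Q_u$ once, staying at $u$ if it is silent. The probability of moving to $w$ is at least
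$$\frac12\left(\frac{\lambda_ua_p(w)}2+\frac{a_q(w)}2\right)\ge\frac{a_p(w)+a_q(w)}{48m^2}.$$
Compared with (6), this loses a factor $8m^2$ per step. There are at most $D-1\le\log m$ steps, which proves the first claim.

Under the additional assumption, $p\le q/\kappa$ for every mixture $q$, so $a_p\le a_q/\kappa$. Take every step from $R_q$. Then
$$R_q(w)\ge a_q(w)/2\ge\kappa\,(a_p(w)+a_q(w))/4.$$
The total loss is at most $\kappa^{-(D-1)}=m^{O(1)}$. □

## C Proofs for Section 4

### C.1 Proof of Theorem 6

Detection requires $m\gamma\ge1/2$, since the stream contains an inlier with probability at most $m\gamma$. It also implies that the final laws under $p^\gamma$ and $q$ have average distance at least $1/2$. With probability at least $1/3$ over $p\sim\pi$, their distance is therefore at least $1/4$.

Apply the construction of Appendix B with
$$\delta=1/4,\qquad N=(3840\gamma)^{-1/(1+\alpha)}.$$
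The hypothesis gives $N\ge b+\ln(40m)$, as required. These choices give $\sigma=8N\gamma$ and $N\le m$. They also give $120N^\alpha\ge\gamma^{-\alpha/2}$, so
$$D\le2+\frac{2\log m}{\alpha\log(1/\gamma)}.$$

The batch test is now unnecessary. Suppose (R1) holds at $u$ for $p^\gamma$, so that $\|a_{p^\gamma}-a_q\|_1>4\gamma$. The vector $a_{p^\gamma}-a_q$ vanishes at $*$ and is at least $-\gamma a_q$ elsewhere. Its negative part thus has mass at most $\gamma$, and its entries sum to more than $2\gamma$. Hence
$$\Delta_{p^\gamma}(s_u)>2\gamma\lambda_u\ge\frac{\gamma}{6m^2}.$$

Replace the batch test by the proposal $s_u$. The resulting protocol makes no reference to $\mathcal F$ and uses examples in at most $D-1$ rounds. By (7) and the analysis of the direct test, its proposal satisfies
$$\mathbb E_{p\sim\pi}\,\mathbb E_\psi\big[\Delta_{p^\gamma}(\psi)^2\big]\ge m^{-O(1/\alpha)} .\tag{8}$$

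Now consider a version that reads only one example in each such round and aborts on silence. Every digest speaks with probability at least $1/(12m^2)$. Each complete transcript therefore keeps at least a fraction $(12m^2)^{-D}$ of its original probability.

After running this version, read two further examples $x,x'$ and set
$$U=(\psi(x)-\mathbb E_q\psi)(\psi(x')-\mathbb E_q\psi),$$
with $U=0$ on an abort. Then $U\in[-1,1]$ is a randomized function of $k=D+1$ examples. Its mean under $q^{\otimes k}$ is zero. By (8), its mean under $\mathbb E_\pi(p^\gamma)^{\otimes k}$ is at least $m^{-O(k)}$. These two distributions are therefore at distance at least $m^{-O(k)}$.

Finally, replace each example independently by a draw from $q$ with probability $1-\gamma$. This operation maps $\mathbb E_\pi p^{\otimes k}$ to $\mathbb E_\pi(p^\gamma)^{\otimes k}$ and fixes $q^{\otimes k}$. It cannot increase total variation distance, which proves the theorem. □

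### C.2 Proof of Corollary 7

Under both $\mathbb E_\pi p^{\otimes k}$ and $q^{\otimes k}$, the $k$ vectors are linearly dependent with probability at most $2^{k-n/2}$. Conditioned on independence, both laws are uniform on independent tuples, by invariance under invertible linear maps. Their distance is thus at most $2^{k-n/2}$.

For $m=\mathrm{poly}(n)$ and $\gamma=n^{-a}$, the conclusion of Theorem 6 would give a constant $k$ for which this distance is at least $1/\mathrm{poly}(n)$. Its memory hypothesis must therefore fail for large $n$:
$$b+\ln(40m)>(n^a/4000)^{1/(1+\alpha)}.$$
This holds for every constant $\alpha\in(0,1]$, so $b\ge n^{a-o(1)}$.

For the upper bound, store $\lceil4n/\gamma\rceil$ examples, and accept if some $n$ of them span a space of dimension at most $n/2$. When inliers are present, at least $n$ of them are stored with probability $1-o(1)$.

Under $q$, there are $2^{O(n\log n)}$ choices of $n$ stored examples and at most $4\cdot2^{n^2/4}$ subspaces of dimension $n/2$. A given choice lies in a given subspace with probability $2^{-n^2/2}$. By the union bound, the algorithm accepts with probability $o(1)$. □
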